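# Approximating Graph Regularizers at the Communication Cost of a Spanning Tree: A Sheaf-Theoretic Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based federated multi-task learning saves communication by letting clients compare low-dimensional projections of their models. We study how well a sheaf can reproduce a graph regularizer at the smallest possible cost. For $N$ clients with $d$-dimensional models, this cost is a total edge dimension of $(N-1)d$, the cost of a spanning tree. Graphs of this cost lose a factor of at least $N/2$ in the worst case, even with a different tree for each coordinate.

Suppose that any two clients may communicate. We prove that every connected graph with weights in $[1,U]$ is spectrally approximated by a sheaf of cost exactly $(N-1)d$ within a factor
$$M^{O(1/d)}\exp\big(O(\sqrt{\log M}\,\log\log M)\big),\qquad M=\max(NU,16).$$
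For polynomially bounded weights and $d\to\infty$, this is $N^{o(1)}$. For the complete graph, the factor is an absolute constant as soon as $d\ge2$. A constant is impossible in general: the cycle requires $\Omega((\log N)^{2/5})$ for every $d$.

## 1 Introduction

In decentralized federated multi-task learning (FMTL), a weighted graph specifies which clients should have similar models, and its Laplacian is added to the loss (Dinh et al., 2022). Every gradient step sends a full model across every edge. Ben Issaid, Vepakomma and Bennis (2025) replace the graph by a cellular sheaf, so that neighbours exchange only short projections. Their algorithm, Sheaf-FMTL, matches the accuracy of the graph method in experiments while transmitting far less.

These experiments do not show that a sheaf is needed. One could also save communication by deleting edges, or by using a different sparse graph for each coordinate. Such methods work well when the budget exceeds the cost of a spanning tree by a constant factor. They break down as the budget approaches that cost, below which no regularizer can determine consensus. This leads to the question of this paper:

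**How much of a graph regularizer can a sheaf retain when it communicates no more than a spanning tree?**

**Contributions.** We allow any pair of clients to communicate, which is natural in cross-silo learning.

- For every connected graph with polynomially bounded weights and every $d\ge\log N$, we construct a sheaf of minimum cost that loses a factor $\exp(O(\sqrt{\log N}\log\log N))$. For smaller $d$ the loss has an extra factor $N^{O(1/d)}$ (Theorem 1). We know of no earlier sublinear bound at this cost.
- On the cycle, every sheaf of minimum cost loses $\Omega((\log N)^{2/5})$, whatever the value of $d$. A loss of $O(\log^3N)$ is attainable when $N$ is a power of two and $d$ is even (Theorem 2).
- On the complete graph with $d\ge2$, a constant loss is attainable with boundedly many neighbours per client (Proposition 2).
- The worst-case loss is linear in $N$ if the edge weight matrices commute, or if only the original edges may be used (Proposition 1).

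## 2 Related Work

**Sheaves and matrix weights.** Hansen and Ghrist (2019) proposed approximations to the constant sheaf for cheaper consensus, and asked for methods of constructing spectrally good ones. Hansen (2021) asked whether regular matrix-weighted graphs can beat the Ramanujan bound. We treat general target graphs at the minimum budget and do not impose regularity.

**Rigidity.** Generic rank-one constraints on $(N-1)d$ edges force consensus exactly when the edges split into $d$ spanning trees (Tay, 1984; Whiteley, 1988). This gives no bound on conditioning. Lew, Nevo, Peled and Raz (2023) construct rigidity expanders of every degree at least $2d+1$. Their weights come from an embedding of the vertices, and their edge count is above the minimum.

**Sparsification.** Batson, Spielman and Srivastava (2012) obtain a constant factor with $O(N)$ edges. With $N-1+k$ edges, Kolla, Makarychev, Saberi and Teng (2010) obtain the factor $N/k$ up to logarithms. Cohen and Maor (2025) study expansion just above the connectivity threshold.

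Closest to our method, Kyng, Lee, Peng, Sachdeva and Spielman (2016) approximate every Laplacian by a sparse Cholesky factorization. It has the minimum number of rows, but a row involves several clients and so is not an edge of a sheaf.

**Borrowed techniques.** We use chains of Schur complements as in Kyng et al. (2016), and the sparsifiers of Kyng and Song (2018). The random set in Lemma 7 is the root set of the random forests of Avena and Gaudillière (2018), whose hitting-time estimate we reprove. Balancing the loss per stage against the number of stages follows Alon, Karp, Peleg and West (1995). The dimension count in Theorem 2 is in the spirit of Landau (1967).

## 3 Sheaf Trees for Federated Multi-Task Learning

### 3.1 Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $N\ge2$ clients with weights $a_{uv}$. Client $v$ holds $\theta_v\in\mathbb R^d$, and $\theta^i\in\mathbb R^{\mathcal V}$ collects the $i$-th coordinates. The graph regularizer is given by
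$$Q_{\mathcal G}(x)=\sum_{uv\in\mathcal E}a_{uv}(x_u-x_v)^2\quad(x\in\mathbb R^{\mathcal V}),\qquad Q_{\mathcal G}(\theta)=\sum_{i=1}^dQ_{\mathcal G}(\theta^i).$$

**Assumption 1 (Weights).** $\mathcal G$ is connected and its weights lie in $[1,U]$. We put $M=\max(NU,16)$.

**Assumption 2 (Links).** Any pair of clients may carry an edge stalk.

A sheaf $\mathcal F$ thus assigns to each pair a dimension $d_{uv}\ge0$ and restriction maps $P_{uv},P_{vu}\in\mathbb R^{d_{uv}\times d}$. Its regularizer and cost are
$$Q_{\mathcal F}(\theta)=\sum_{\{u,v\}}\|P_{uv}\theta_u-P_{vu}\theta_v\|^2,\qquad \operatorname{cost}(\mathcal F)=\sum_{\{u,v\}}d_{uv}.$$
One model update of Sheaf-FMTL transmits $2\operatorname{cost}(\mathcal F)$ scalars. We call $\mathcal F$ a *$\kappa$-approximation* of $\mathcal G$ if
$$Q_{\mathcal G}(\theta)\le Q_{\mathcal F}(\theta)\le\kappa\,Q_{\mathcal G}(\theta)\quad\text{for all }\theta. \tag{1}$$

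Taking $\theta$ constant in (1) gives $P_{uv}=P_{vu}$. Hence $Q_{\mathcal F}$ is a sum of $\operatorname{cost}(\mathcal F)$ squares of *edge functionals*
$$\theta\mapsto\langle p,\theta_u-\theta_v\rangle,\qquad p\in\mathbb R^d.$$
Conversely, every such sum defines a sheaf.

Since $Q_{\mathcal G}$ has rank $(N-1)d$, (1) forces $\operatorname{cost}(\mathcal F)\ge(N-1)d$. Equality means that the coboundary map is onto, that is, $H^1(\mathcal F)=0$. In that case we call $\mathcal F$ a *sheaf tree*. Let $\kappa_d(\mathcal G)$ be the infimum of $\kappa$ in (1) over sheaf trees.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.2 A Sheaf-Theoretic Approach to Constraints among Several Clients

A tree ties each client to one parent, whereas Gaussian elimination ties it to an average of several. The following device imposes such an average by pairwise comparisons, without increasing the number of constraints.

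Fix two distinct coordinates $c_0,c_1$, called *carriers*, and write $c_l=c_{l\bmod2}$. A *ladder* of length $L\ge1$ consists of:

- a sequence of clients $u_0,\dots,u_L$, with repetitions allowed;
- a coordinate $y=\theta^i$, possibly a carrier, and numbers $q_1,\dots,q_L\in[0,1]$;
- $2L$ distinct *helpers* $s_1,t_1,\dots,s_L,t_L$, which are clients outside the sequence.

Its *target* is $f=\sum_{l=1}^Lq_l(y_{u_l}-y_{u_{l-1}})$. Its *anchors* are the $4L$ edge functionals
$$\alpha_l=\theta^{c_{l-1}}_{s_l}-\theta^{c_{l-1}}_{u_{l-1}},\quad \alpha_l'=\theta^{c_l}_{s_l}-\theta^{c_l}_{u_l},\quad \eta_l=\theta^{c_{l-1}}_{t_l}-\theta^{c_{l-1}}_{u_{l-1}},\quad \eta_l'=\theta^{c_l}_{t_l}-\theta^{c_l}_{u_l}.$$
Each helper has one anchor in each carrier. Let $\Sigma$ be the sum of the squared anchors, and put
$$\Delta=\sum_{l=1}^L\big[(y_{s_l}-y_{u_{l-1}})^2+(y_{s_l}-y_{u_l})^2\big].$$

**Lemma 1.** *For every $\tau\in(0,1]$ there are $4L+1$ edge functionals on the clients of the ladder whose sum of squares $\Gamma$ satisfies*
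$$\Gamma\le C(\Sigma+\Delta),\qquad \Sigma+f^2\le CL^2(\tau^{-2}\Gamma+\tau^2\Delta).$$

*Proof.* See Appendix A. ∎

A *ladder form* is a quadratic form
$$I=I_{\rm edge}+\sum_j\omega_j(\Sigma_j+f_j^2),$$
where $I_{\rm edge}$ is a sum of squared edge functionals, $j$ ranges over ladders, and $\omega_j>0$. Different ladders may have different carriers. The *size* of $I$ is its total number of squares. We write $\Delta_I=\sum_j\omega_j\Delta_j$.

**Lemma 2.** *Let $Q$ be a positive semidefinite form, $I$ a ladder form, and $\kappa_0,\Lambda\ge1$. Suppose that all ladders have length at most $\Lambda$, and that*
$$Q\le\kappa_0I,\qquad I+\Delta_I\le\Lambda Q.$$
*Then some sheaf, of cost equal to the size of $I$, satisfies $Q\le Q_{\mathcal F}\le C\kappa_0^2\Lambda^6Q$.*

*Proof.* See Appendix A. ∎

### 3.3 Special Cases

Let $\mathcal K_N$ and $\mathcal C_N$ be the unweighted complete graph and cycle.

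**Connection with conventional FMTL.** Using a separate graph for each coordinate gives diagonal weight matrices $P_{uv}^\top P_{uv}$. Part (a) below covers all such schemes. Part (b) shows that Assumption 2 cannot be dropped.

**Proposition 1.** *(a) If a sheaf tree with pairwise commuting matrices $P_{uv}^\top P_{uv}$ is a $\kappa$-approximation of $\mathcal K_N$, then $\kappa\ge N/2$.*

*(b) If a sheaf tree supported on the edges of $\mathcal C_N$ is a $\kappa$-approximation of $\mathcal C_N$, then $\kappa\ge N-1$.*

**Connection with personalized FL.** The form $Q_{\mathcal K_N}/N=\sum_v\|\theta_v-\bar\theta\|^2$ penalizes the distance to the average model. It is usually implemented with a server.

**Proposition 2.** *For all $N\ge2$ and $d\ge2$, some sheaf tree in which every client has at most $C$ neighbours is a $C$-approximation of $\mathcal K_N$.*

Both propositions are proved in Appendix B.

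### 3.4 Proposed Construction & Approximation Analysis

The general construction removes clients in stages. Each removed client contributes one square per coordinate.

**Algorithm 1 (outline).** Start with $X=\mathcal V$ and repeat the following until $|X|=1$.

1. Choose the next two coordinates in cyclic order as carriers.
2. For $O(\log\log M)$ rounds, attach a set of clients to single parents. This leaves a core $Y$.
3. Assign private helpers, taken from the attached clients, to edges of a sparsifier of the core.
4. Choose $S\subseteq Y$. Use ladders to tie each client of $Y\setminus S$ to an average of its neighbours.
5. Replace $X$ by $S$.

Finally, apply Lemma 2 to the resulting ladder form.

Step 2 incurs a small loss, which multiplies across stages. Step 4 makes enough progress that there are few stages. It incurs a large loss, but that loss multiplies only in the two carriers. Rotating the carriers spreads it over all $d$ coordinates.

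**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $d\ge1$,*
$$\kappa_d(\mathcal G)\le M^{C/d}\exp\big(C\sqrt{\log M}\,\log\log M\big).$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let Assumption 2 hold. For all $N\ge3$ and $d\ge1$,*
$$\kappa_d(\mathcal C_N)\ge c(\log N)^{2/5}.$$
*If moreover $N$ is a power of two and $d$ is even, then $\kappa_d(\mathcal C_N)\le C\log^3N$.*

*Proof.* See Appendix D. ∎

**Remark 1.** Inequality (1) transfers statistical guarantees. Suppose the clients observe $z=\theta^\star+\text{noise}$, with centred noise of covariance $\sigma^2\mathrm{Id}$. Let $\hat\theta$ minimize $\|\theta-z\|^2+\lambda Q_{\mathcal F}(\theta)$, and let $L_{\mathcal G}$ be the graph Laplacian. The inequality $t^2/(1+t)^2\le t/4$ and monotonicity of eigenvalues give
$$\mathbb E\|\hat\theta-\theta^\star\|^2\le\frac{\kappa\lambda}4Q_{\mathcal G}(\theta^\star)+\sigma^2d\operatorname{Tr}(\mathrm{Id}+\lambda L_{\mathcal G})^{-2}.$$
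This is the usual bound for the full graph, with only the bias term multiplied by $\kappa$.

**Remark 2.** Suppose that model sizes differ because each block of features is held by its own connected set of clients. Then Theorem 1 applies block by block.

## 4 Comparison with Baselines

The table summarizes the bounds for unweighted $\mathcal G$ and $d\ge\log N$.

| Regularizer | Cost | Approximation factor |
|---|---|---|
| The graph itself | $\lvert\mathcal E\rvert d$ | $1$ |
| Batson–Spielman–Srivastava, $b>1$ | at most $\lceil b(N-1)\rceil d$ | at most $\big(\frac{\sqrt b+1}{\sqrt b-1}\big)^2$ |
| One tree per coordinate | $(N-1)d$ | at least $N/2$ on $\mathcal K_N$ |
| Sheaf tree of Theorem 1 | $(N-1)d$ | $\exp(O(\sqrt{\log N}\log\log N))$ |

These are asymptotic results with large constants, and we report no experiments. The cost counts real scalars over the whole network, and Theorem 1 does not balance them among clients. The restriction maps are designed from $\mathcal G$ rather than learned.

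## 5 Conclusion

With unrestricted links, polynomially bounded weights and growing model dimension, sheaves reduce the worst-case loss at spanning-tree cost from linear to subpolynomial. They cannot reduce it to a constant. It remains open whether a polylogarithmic loss is always attainable, and whether the dependence on $U$ can be removed.

## A Supporting Lemmas

**Proof of Lemma 1.** Put $\eta_0'=\eta_{L+1}=0$, $t_0=u_0$ and $t_{L+1}=u_L$. Define
$$\begin{aligned}
\xi_l&=\alpha_l+\tau q_l(y_{s_l}-y_{u_{l-1}})&&(1\le l\le L),\\
\xi_l'&=\alpha_l'+\tau q_l(y_{s_l}-y_{u_l})&&(1\le l\le L),\\
\rho_l&=(\alpha_l-\eta_l)-(\alpha_l'-\eta_l')&&(1\le l\le L),\\
\sigma_l&=\eta_{l+1}-\eta_l'&&(0\le l\le L).
\end{aligned}$$
These are edge functionals on the pairs $\{s_l,u_{l-1}\}$, $\{s_l,u_l\}$, $\{s_l,t_l\}$ and $\{t_{l+1},t_l\}$, respectively. The bound $\Gamma\le C(\Sigma+\Delta)$ is immediate.

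We have $\xi_l-\xi_l'-\rho_l=\tau q_l(y_{u_l}-y_{u_{l-1}})+\eta_l-\eta_l'$. Summing over $l$ gives
$$\tau f=\sum_{l=1}^L(\xi_l-\xi_l'-\rho_l)-\sum_{l=0}^L\sigma_l,$$
so $f^2\le(4L+1)\tau^{-2}\Gamma$. Also $\sum_l(\alpha_l^2+\alpha_l'^2)\le2\Gamma+2\tau^2\Delta$. Finally,
$$\eta_1=\sigma_0,\qquad\eta_l'=\eta_l+\rho_l-\alpha_l+\alpha_l',\qquad\eta_{l+1}=\eta_l'+\sigma_l.$$
So each $\eta_l$ and each $\eta_l'$ is a signed sum of at most $4L$ distinct terms among the $\alpha,\alpha',\rho,\sigma$. Its square is at most $CL(\Gamma+\tau^2\Delta)$. Adding these bounds proves the lemma. ∎

**Proof of Lemma 2.** Define $\mathcal F$ by $Q_{\mathcal F}=I_{\rm edge}+\sum_j\omega_j\Gamma_j$. Its cost is the size of $I$. By Lemma 1, for some absolute $C_1\ge1$,
$$Q_{\mathcal F}\le C_1\Lambda Q,\qquad Q\le\kappa_0I\le C_1\kappa_0\Lambda^2(\tau^{-2}Q_{\mathcal F}+\tau^2\Lambda Q).$$
Choose $\tau^2=1/(2C_1\kappa_0\Lambda^3)$. Then $Q\le4C_1^2\kappa_0^2\Lambda^5Q_{\mathcal F}$, and rescaling the restriction maps finishes the proof. ∎

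## B Proofs of the Special Cases

**Proof of Proposition 1.** (a) Diagonalize the weight matrices in a common orthonormal basis. This splits $\mathcal F$ into $d$ weighted graphs, each a $\kappa$-approximation of $\mathcal K_N$. They are connected and have at most $(N-1)d$ edges in total, so each is a tree.

In one of these trees, choose a vertex $v$ whose removal leaves components of sizes $n_j\le N/2$. Applying (1) to the indicator of the $j$-th component shows that its edge to $v$ has weight at least $n_j(N-n_j)\ge n_jN/2$. So $v$ has weighted degree at least $N(N-1)/2$. Applying (1) to $\mathbf 1_v$ bounds this degree by $\kappa(N-1)$.

(b) Some edge, say $\{N,1\}$, has a stalk of dimension less than $d$. Its restriction map annihilates a unit vector $\xi$. For $\theta_v=v\xi$ we get
$$N(N-1)=Q_{\mathcal C_N}(\theta)\le Q_{\mathcal F}(\theta)=\sum_e\|P_e\xi\|^2=\tfrac12\sum_vQ_{\mathcal F}(\mathbf 1_v\otimes\xi)\le\kappa N.\qquad∎$$

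**Proof of Proposition 2.** By taking direct sums, we may assume $d\in\{2,3\}$. We may also assume that $N$ is large, since otherwise a path suffices.

We use the existence of expanders (see Hoory, Linial and Wigderson, 2006) in the following form. There is an absolute constant $b$ such that, in every size, some symmetric stochastic matrix has at most $b$ nonzero entries per row and norm at most $1/2$ on vectors of mean zero.

Choose disjoint sets of clients $Y_0,\dots,Y_J$ with $|Y_j|=2^j$ and union $Y$. Take $J$ maximal subject to $(12b+1)|Y|\le N$, so that $N=O(|Y|)$. Let $A_j$ be the $Y_j\times Y_{j-1}$ matrix formed by stacking two copies of an expander matrix.

For $x\in\mathbb R^{\mathcal V}$, let $x_{[j]}$ be its restriction to $Y_j$, with mean $\bar x_j$. Put $z_j=A_jx_{[j-1]}-x_{[j]}$ for $j\ge1$. The matrix $A_j$ preserves constants and means, so
$$\|x_{[j]}-\bar x_j\mathbf 1\|\le\|z_j\|+2^{-1/2}\|x_{[j-1]}-\bar x_{j-1}\mathbf 1\|,\qquad|\bar x_j-\bar x_{j-1}|\le2^{-j/2}\|z_j\|.$$
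Hence $\|x_{[j]}-\bar x_J\mathbf 1\|\le\sum_k2^{-|j-k|/2}\|z_k\|$. Young's inequality gives
$$\sum_{v\in Y}(x_v-\bar x_J)^2\le C\sum_j\|z_j\|^2. \tag{2}$$

Give every $s\notin Y$ a parent $p(s)\in Y$, using each parent $O(1)$ times. In each coordinate, take the $N-1$ squares in
$$\sum_j\|z_j\|^2+\sum_{s\notin Y}(x_s-x_{p(s)})^2.$$
The entry of $z_j$ at $v$ is the target of a ladder of length at most $2b$. Its sequence goes from $v$ to each $u$ with $(A_j)_{vu}>0$ and back. The coefficient is $(A_j)_{vu}$ on the way out and $0$ on the way back.

All these ladders together need at most $12b|Y|$ helpers, which we choose distinct and outside $Y$. In the carriers $1$ and $2$, replace each helper's parent term by its squared anchor. The result is a ladder form $I$ of size $(N-1)d$.

Let $Q(\theta)=\sum_v\|\theta_v-\bar\theta\|^2$. Every client occurs in $O(1)$ terms of $I+\Delta_I$. Each term has bounded support and coefficients, and vanishes on constants. Thus $I+\Delta_I\le CQ$.

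In each coordinate, every client outside $Y$ is tied to one client of $Y$, and each client of $Y$ is used $O(1)$ times. So (2) gives $Q\le CI$. Now apply Lemma 2. The resulting sheaf has bounded degree, because the ladders have bounded length and bounded overlap. ∎

## C Proof of Theorem 1

If $d=1$ or $M$ is bounded, use a spanning tree $\mathcal T$ of $\mathcal G$ in each coordinate. This suffices because $Q_{\mathcal T}\le Q_{\mathcal G}\le N^3UQ_{\mathcal T}$.

If $d>\log M$, split the coordinates into blocks of sizes between $\lfloor\frac12\log M\rfloor$ and $\log M$, and take a direct sum. For these block sizes the factor $M^{C/d}$ is bounded.

We may therefore assume that $M$ exceeds a large absolute constant and that $2\le d\le\log M$. Put
$$R=\exp\big(\sqrt{\log M}\,\log\log M\big).$$

### C.1 Schur complements

For nonempty $X\subseteq\mathcal V$, define
$$Q_X(x)=\min\{Q_{\mathcal G}(z):z|_X=x|_X\},\qquad D_X(v)=Q_X(\mathbf 1_v),\qquad\Phi(X)=\sum_{v\in X}\sqrt{D_X(v)}.$$
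The Schur complement $Q_X$ is the form of a connected weighted graph on $X$, with weighted degrees $D_X$. If $Y\subseteq X$, then $Q_Y$ is also the Schur complement of $Q_X$ onto $Y$. In particular, $Q_Y\le Q_X$, and $D_Y\le D_X$ on $Y$. The potential $\Phi$ measures progress.

**Lemma 3.** *There is an integer $r=\Theta(\log^2M)$ with the following property. For every $X$ with $|X|\ge2$, some weighted graph $H$ on $X$ satisfies $Q_X/3\le Q_H\le Q_X$. Moreover, each edge $e$ of $H$ can be assigned to an endpoint $o(e)$, its owner, so that every vertex owns at most $r$ edges.*

*Proof.* Kyng and Song (2018, Theorem 1.3) show that every connected weighted graph on $n$ vertices is spectrally approximated within $1\pm\varepsilon$ by a reweighted union of $O(\varepsilon^{-2}\log^2n)$ spanning trees. Take $\varepsilon=1/2$ and multiply the weights by $2/3$. Root each tree and assign each edge to its child endpoint. ∎

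**Lemma 4.** *Let $Z\subsetneq X$ and $p:Z\to X\setminus Z$, and put*
$$A_p(x)=\sum_{s\in Z}D_X(s)(x_s-x_{p(s)})^2.$$
*If $A_p\le KQ_X$ with $K\ge1$, then $Q_X\le5KQ_{X\setminus Z}+4A_p$.*

*Proof.* Let $h$ minimize $Q_X$ among vectors that agree with $x$ on $X\setminus Z$. Then $Q_X(x)=Q_X(h)+Q_X(x-h)$ and $Q_X(h)=Q_{X\setminus Z}(x)$. Since $x-h$ vanishes on $X\setminus Z$,
$$Q_X(x-h)\le2\sum_{s\in Z}D_X(s)(x_s-h_s)^2=2A_p(x-h)\le4A_p(x)+4KQ_X(h).\qquad∎$$

### C.2 Finding helpers

We first assign helpers fractionally. Let $Y$ and $Z$ be sets of clients with nonnegative weights $\omega$ and $\omega'$, and let $K\ge1$. A *$(\gamma,K)$-kernel from $(Y,\omega)$ to $(Z,\omega')$ over a form $Q$* is a row-stochastic $Y\times Z$ matrix $\Pi$ such that, for all $s\in Z$ and all $x$,
$$\begin{gathered}
\sum_v\Pi_{vs}\le\gamma,\qquad\sum_v\omega_v\Pi_{vs}\le K\omega'_s,\qquad\sum_v\sqrt{\omega_v}\,\Pi_{vs}^{3/4}\le K\sqrt{\omega'_s},\\
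\sum_{v,s}\omega_v\Pi_{vs}(x_v-x_s)^2\le KQ(x).
\end{gathered} \tag{3}$$
These conditions survive deleting rows, decreasing $\omega$, and increasing $\omega'$ or $Q$.

The product of a $(\gamma_1,K_1)$-kernel and a $(\gamma_2,K_2)$-kernel over $Q$, with matching intermediate weights, is a $(\gamma_1\gamma_2,4K_1K_2)$-kernel. Indeed, the first three conditions multiply, the third by subadditivity of $t^{3/4}$. For the fourth, use $(x_v-x_s)^2\le2(x_v-x_u)^2+2(x_u-x_s)^2$ together with the second condition for the first kernel.

**Lemma 5.** *There is $K=(\log M)^{O(1)}$ such that every $X$ with $|X|\ge2$ admits:*

- *a nonempty set $Z\subsetneq X$ and a map $p:Z\to X\setminus Z$ with $A_p\le KQ_X$;*
- *a $(16,K)$-kernel from $(X,D_X)$ to $(Z,D_X)$ over $Q_X$.*

*Proof.* Take $H$ from Lemma 3, with weights $w$ and weighted degrees $D_v$. Since $D_X(v)/3\le D_v\le D_X(v)$, it suffices to work with $D$ and $Q_H$.

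Let $\mu_v$ be the largest edge weight at $v$, and put $K_0=(4r)^4$. Call $v$ a *hub* if $\mu_v<D_v/K_0$, and let $X^\circ$ be the set of vertices that are not hubs.

*Step 1: a kernel from $X$ to $X^\circ$.* From a hub $v$, move along an edge that $v$ does not own, chosen with probability proportional to its weight. Stop on reaching $X^\circ$. Let $W$ be the transition matrix, with zero rows on $X^\circ$.

The edges owned by a hub carry at most a fraction $r/K_0$ of its degree. Hence
$$W_{vu}\le(1+1/r)\,w_{vu}/D_v\quad\text{and}\quad W_{vu}\le2/K_0.$$
Column $u$ has at most $r$ nonzero entries, because $u$ owns the corresponding edges. Therefore
$$\sum_vW_{vu}\le\tfrac12,\qquad\sum_vD_vW_{vu}\le(1+1/r)D_u,$$
$$\sum_v\sqrt{D_v}\,W_{vu}^{3/4}\le r\sqrt{2D_u}\,(2/K_0)^{1/4}\le\tfrac12\sqrt{D_u},\qquad\sum_{v,u}D_vW_{vu}(x_v-x_u)^2\le2Q_H(x).$$
For $j\le r$, the matrix $W^j$ thus satisfies the four inequalities in (3) with constants $2^{-j}$, $3$, $2^{-j}$ and $6j^2$, respectively. The last one follows from Cauchy–Schwarz along the walk and the second one.

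The entries of $W^r$ sum to at most $M2^{-r}\le1/2$. So from every start, the walk stops in fewer than $r$ steps with probability at least $1/2$. In particular, $X^\circ\ne\emptyset$. Conditioned on this event, the law of the endpoint is entrywise at most $2\sum_{j<r}W^j$. It is therefore a $(4,O(r^3))$-kernel from $X$ to $X^\circ$.

*Step 2: the set $Z$.* For $v\in X^\circ$, let $\pi(v)$ be the other end of a heaviest edge at $v$. List each fibre of $\pi$ in order of nonincreasing $\mu$. Put $p(v)=\pi(v)$ if $v$ is first in its list, and otherwise let $p(v)$ be its predecessor. Comparing both $v$ and its predecessor with $\pi(v)$ gives
$$\sum_{v\in X^\circ}\mu_v(x_v-x_{p(v)})^2\le4\sum_{v\in X^\circ}\mu_v(x_v-x_{\pi(v)})^2\le8Q_H(x). \tag{4}$$

Every vertex has at most two preimages under $p$, so the graph with edges $\{v,p(v)\}$ has maximum degree at most $3$. Build an independent set $Z\subseteq X^\circ$ of this graph greedily, in order of nonincreasing $\mu$. Then $Z\neq\emptyset$ and $p(Z)\cap Z=\emptyset$. By (4), the restriction of $p$ to $Z$ satisfies $A_p\le24K_0Q_X$.

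*Step 3: a kernel from $X^\circ$ to $Z$.* Each $v\in X^\circ\setminus Z$ has a neighbour $z(v)\in Z$ in that graph with $\mu_{z(v)}\ge\mu_v$. Put $z(v)=v$ on $Z$. The map $z$ is at most four-to-one, and $D_v\le K_0\mu_v\le K_0D_{z(v)}$.

The pairs $\{v,z(v)\}$ with $v\notin Z$ are distinct, and each occurs on the left of (4) with weight at least $\mu_v$. Hence
$$\sum_{v\in X^\circ}D_v(x_v-x_{z(v)})^2\le8K_0Q_H(x).$$
So $z$ defines a $(4,8K_0)$-kernel. Multiply it by the kernel of Step 1. ∎

Let $m$ be the least integer such that $\gamma:=16(16/17)^{m-1}\le1/(16dr)$, and put $\beta=6(5K)^m$. Then
$$m=O(\log\log M),\qquad\beta=\exp\big(O((\log\log M)^2)\big)=R^{o(1)}.$$

Starting from $X_0=X$, apply Lemma 5 for $m$ rounds, stopping early if only one vertex remains. This gives sets $Z_j$, maps $p_j$, kernels $\Pi_j$, and $X_{j+1}=X_j\setminus Z_j$. Call the final set $Y$. If $|Y|\ge2$, let $H$ now denote the graph of Lemma 3 on $Y$, with weights $w$ and degrees $D_v$.

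**Lemma 6.** *If $|Y|\ge2$, there is a set of edges of $H$, called good, with pairwise disjoint sets $\mathcal T_e\subseteq Z_0$ of size $8d$ for the good edges $e$, such that:*

1. $\displaystyle\sum_{e\text{ not good}}\sqrt{w_e}\le R^{-4}\Phi(X)$;
2. $D_X(s)\le R^{10}w_e$ *for all* $s\in\mathcal T_e$;
3. $\displaystyle\sum_{e\text{ good}}\ \sum_{s\in\mathcal T_e}\ \sum_{u\in e}w_e(x_s-x_u)^2\le R^{21}Q_X(x)$ *for all* $x$.

*Proof.* For $1\le j<m$, restrict $\frac{16}{17}\mathrm{Id}+\frac1{17}\Pi_j$ to the rows in $X_{j+1}$. Its two summands then occupy disjoint columns. So it is a $(16/17,K)$-kernel from $(X_{j+1},D_{X_{j+1}})$ to $(X_j,D_{X_j})$ over $Q_X$.

Multiply these kernels, and then multiply by $\Pi_0$ restricted to the rows in $X_1$. The result is a $(\gamma,\beta)$-kernel $\Pi$ from $(Y,D_Y)$ to $(Z_0,D_X)$ over $Q_X$.

Write $\Pi_{es}=\Pi_{o(e)s}$. Then $w_e\le D_Y(o(e))$ and
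$$\sum_e\Pi_{es}\le r\gamma\le\frac1{16d}. \tag{5}$$
Call $(e,s)$ *admissible* if $\Pi_{es}\ge R^{-20}$ and $D_X(s)\le R^{10}w_e$.

Consider the sum of $\sqrt{w_e}\,\Pi_{es}$ over inadmissible pairs. By the third inequality in (3), the pairs violating the first condition contribute at most $r\beta R^{-5}\Phi(X)$. By (5), those violating the second contribute at most $R^{-5}\Phi(X)$.

Call $e$ good if its admissible pairs have total $\Pi$-mass at least $1/2$. Part 1 follows because $2(r\beta+1)\le R$.

By (5), any $k$ good edges have at least $8dk$ admissible partners in total. Hall's theorem provides disjoint sets $\mathcal T_e$ of $8d$ admissible partners each. This gives part 2.

Each $s$ is used at most once, so the fourth inequality in (3) gives
$$\sum_{e\text{ good}}\sum_{s\in\mathcal T_e}w_e(x_s-x_{o(e)})^2\le R^{20}\beta\,Q_X(x).$$
Including the other endpoint of each edge raises the constant to at most $3R^{20}\beta+16d\le R^{21}$. ∎

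### C.3 Choosing the remaining clients

**Lemma 7.** *Let $H$ be a connected weighted graph on $Y$, with $|Y|\ge2$, Laplacian $\mathbf L$ and degree matrix $\mathbf D=\operatorname{diag}(D_v)$. Let $B\subseteq Y$ and $T\ge1$. There is a nonempty set $S$ with $B\subseteq S\subseteq Y$ such that, for $F=Y\setminus S$,*
$$\mathbf L_{FF}\succeq\mathbf D_{FF}/T,\qquad\sum_{v\in S}\sqrt{D_v^S}\le\sum_{v\in B}\sqrt{D_v}+2T^{-1/4}\sum_{v\in Y}\sqrt{D_v}.$$
*Here $D_v^S$ is the degree of $v$ in the Schur complement of $H$ onto $S$.*

*Proof.* Put $q=T^{-1/2}$ and $Y'=Y\setminus B$. Draw $F_0\subseteq Y'$ with probability proportional to its term in the expansion
$$\det(\mathbf L+q\mathbf D)_{Y'Y'}=\sum_{F_0\subseteq Y'}\det\mathbf L_{F_0F_0}\prod_{v\in Y'\setminus F_0}qD_v. \tag{6}$$
Since $\det\mathbf L=0$, the set $S_0=Y\setminus F_0$ is almost surely nonempty. Let $h_v$ be the expected time for the random walk on $H$ to reach $S_0$ from $v$. Thus $h=\mathbf L_{F_0F_0}^{-1}\mathbf D_{F_0F_0}\mathbf 1$ on $F_0$, and $h=0$ on $S_0$.

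Identity (6) holds with any matrix in place of $\mathbf L$. Differentiating it in the matrix entries gives the same expansion for adjugates, padded with zeros. For our $\mathbf L$, all these adjugates are entrywise nonnegative. Dropping the singular term, if there is one, gives
$$\mathbb E\,\mathbf L_{F_0F_0}^{-1}\le\big((\mathbf L+q\mathbf D)_{Y'Y'}\big)^{-1}\quad\text{entrywise}.$$
Since $(\mathbf L+q\mathbf D)_{Y'Y'}\mathbf 1\ge q\mathbf D_{Y'Y'}\mathbf 1$, we obtain $\mathbb Eh_v\le1/q$ for all $v$.

For $v\in Y'\setminus F_0$ we have $D_v^{S_0}=\det\mathbf L_{F_0+v,F_0+v}/\det\mathbf L_{F_0F_0}$. Hence $\Pr(F_0)\,D_v^{S_0}=qD_v\Pr(F_0+v)$. Summing over $F_0$ gives
$$\mathbb E\big[D_v^{S_0}1_{v\in S_0}\big]\le qD_v\qquad(v\in Y').$$

Now put $S=S_0\cup\{v:h_v>T\}$. The row sums of the nonnegative matrix $\mathbf L_{FF}^{-1}\mathbf D_{FF}$ are the expected times to reach $S$, so they are at most $T$. Its spectral radius is therefore at most $T$, which proves the first claim.

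For $v\in S$,
$$D_v^S=\sum_uw_{vu}\Pr\nolimits_u(\text{the walk first meets }S\text{ at a vertex other than }v).$$
By the strong Markov property, a walk from $u$ meets $\{h>T\}$ before $S_0$ with probability at most $h_u/T$. Therefore
$$D_v^S\le D_v^{S_0}+\frac1T\sum_uw_{vu}h_u\quad(v\in S_0),\qquad D_v^S\le D_v\le\frac{D_vh_v}T\quad(v\in S\setminus S_0).$$
For $v\in Y'$ this gives
$$\mathbb E\big[D_v^S1_{v\in S}\big]\le\Big(q+\frac2{qT}\Big)D_v=3T^{-1/2}D_v.$$
Apply Jensen's inequality on $Y'$, and use $D_v^S\le D_v$ on $B$. The second claim then holds in expectation, and hence for some outcome. ∎

### C.4 One stage

**Lemma 8.** *Let $|X|\ge2$ and fix two carriers. There are a nonempty set $S\subsetneq X$ with $\Phi(S)\le\Phi(X)/R$, and forms $I_1,\dots,I_d$ on $\mathbb R^X$, such that:*

1. *$I(\theta)=\sum_iI_i(\theta^i)$ is a ladder form of size $d\,|X\setminus S|$, with ladders of length at most $R^C$;*
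2. *$I(\theta)+\Delta_I(\theta)\le R^C\sum_iQ_X(\theta^i)$;*
3. *$Q_X\le\beta_iQ_S+R^CI_i$, where $\beta_i=R^C$ if $i$ is a carrier and $\beta_i=\beta$ otherwise.*

*Proof.* Use the sets $X_j,Z_j,Y$ of Section C.2. Start each $I_i$ with the $|X\setminus Y|$ parent terms
$$\sum_j\sum_{s\in Z_j}D_{X_j}(s)(x_s-x_{p_j(s)})^2. \tag{7}$$
Their sum is at most $mKQ_X$. If $|Y|=1$, take $S=Y$. Then $\Phi(S)=0$, and repeated use of Lemma 4 gives part 3. Assume from now on that $|Y|\ge2$.

*The set $S$.* Put $T=R^5$ and $\varepsilon=1/(8T)$. For $v\in Y$, let $E_v$ be the set of good edges at $v$ with $w_e\ge R^{-14}D_v$. Let $B$ consist of those $v$ whose other edges have total weight more than $\varepsilon D_v$.

For $v\in B$, a weight of at least $\varepsilon D_v/2$ lies either on edges that are not good, or on edges lighter than $R^{-14}D_v$. In these two cases we have, respectively,
$$\sqrt{D_v}\le4R^{5/2}\sum_{e\ni v\text{ not good}}\sqrt{w_e},\qquad\sqrt{D_v}\le16R^{-2}\sum_{e\ni v}\sqrt{w_e}.$$
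Charging each edge to its owner gives $\sum_e\sqrt{w_e}\le r\Phi(X)$. Together with Lemma 6(1), this yields
$$\sum_{v\in B}\sqrt{D_v}\le(8R^{-3/2}+32rR^{-2})\,\Phi(X).$$
Take $S$ and $F$ from Lemma 7. Since $Q_Y\le3Q_H$, we have $D_S(v)\le3D_v^S$. Therefore
$$\Phi(S)\le\sqrt3\,\big(8R^{-3/2}+32rR^{-2}+2R^{-5/4}\big)\Phi(X)\le\Phi(X)/R.$$

*The averaging constraints.* For $v\in F$, define
$$f_v(x)=\sum_{vu\in E_v}\frac{w_{vu}}{D_v}(x_u-x_v).$$
Since $F\cap B=\emptyset$, Cauchy–Schwarz gives
$$\sum_{v\in F}D_vf_v^2\le2Q_H,\qquad\sum_{v\in F}\frac{(\mathbf Lx)_v^2}{D_v}\le2\sum_{v\in F}D_vf_v(x)^2+4\varepsilon Q_H(x). \tag{8}$$
The form $Q_H(x)$ is the sum of its Schur complement onto $S$, which is at most $Q_S(x)$, and $(\mathbf Lx)_F^\top\mathbf L_{FF}^{-1}(\mathbf Lx)_F$. Lemma 7 and (8) therefore give $Q_H\le Q_S+2T\sum_FD_vf_v^2+Q_H/2$. It follows that
$$Q_Y\le6Q_S+12T\sum_{v\in F}D_vf_v^2. \tag{9}$$
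Add $\sum_{v\in F}D_vf_v^2$ to every $I_i$. Each $I_i$ now has $|X\setminus S|$ squares.

*The ladders.* For each $v\in F$ and each coordinate $i$, we make $f_v(\theta^i)$ the target of a ladder of weight $D_v$. Its sequence goes out from $v$ and back along each edge $e\in E_v$. The coefficient is $w_e/D_v$ on the way out and $0$ on the way back. The length is $2|E_v|\le2R^{14}$.

Each step along $e$ takes two unused helpers from $\mathcal T_e$. An edge serves at most two endpoints and $d$ coordinates, with two steps each. So its $8d$ helpers suffice.

In each of the two carriers, replace the parent term of every helper by its squared anchor, multiplied by the weight $D_v$ of its ladder. The number of squares is unchanged, and $I$ is now a ladder form. This proves part 1.

*The upper bound.* For a helper $s\in\mathcal T_e$, each anchor term and each term of $\Delta_I$ has the form $D_v(x_s-x_u)^2$, where $u\in e$ and $D_v\le R^{14}w_e$. By Lemma 6(3), in any one coordinate the anchor terms sum to at most $R^{35}Q_X$, and so do the terms of $\Delta_I$. With (7) and (8), this proves part 2. It also shows that $I_i\le R^{36}Q_X$ for every $i$.

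*The lower bound.* If $i$ is not a carrier, Lemma 4 gives $Q_X\le5KQ_{X_1}+4I_i$.

If $i$ is a carrier, each $s\in Z_0$ is still tied in $I_i$ to a single client $p(s)\in X_1$, because anchors end in $Y\subseteq X_1$. For a helper we have $D_X(s)\le R^{10}w_e\le R^{10}D_v$. Hence $A_p\le R^{10}I_i\le R^{46}Q_X$, and Lemma 4 gives
$$Q_X\le5R^{46}Q_{X_1}+4R^{10}I_i.$$

The terms of (7) with $j\ge1$ were not changed. So $Q_{X_j}\le5KQ_{X_{j+1}}+4I_i$ for $1\le j<m$, in every coordinate. Chaining these inequalities with (9) proves part 3. ∎

### C.5 Completion of the proof

Apply Lemma 8 repeatedly, starting from $\mathcal V$, until one client remains. Choose the carriers in cyclic order.

Initially $\Phi(\mathcal V)\le N\sqrt{NU}\le M^{3/2}$. If $|X|\ge2$, then each $v\in X$ is joined to another client of $X$ by a path of $\mathcal G$ with fewer than $N$ edges, each of weight at least $1$. Hence $D_X(v)\ge1/N$ and $\Phi(X)\ge M^{-1/2}$. The number $J$ of stages therefore satisfies
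$$J\le1+\frac{2\log M}{\log R}=O\Big(\frac{\sqrt{\log M}}{\log\log M}\Big).$$
In particular, $\beta^J=R^{O(1)}$ and $R^J\le RM^2$.

Let $I$ be the sum of the ladder forms of all stages. Its size is exactly $(N-1)d$. Each coordinate is a carrier in at most $\lceil2J/d\rceil$ stages, and the last Schur complement is zero. Iterating Lemma 8(3) in each coordinate gives $Q_{\mathcal G}\le\kappa_0I$, where
$$\kappa_0=\beta^JR^{C(\lceil2J/d\rceil+1)}=R^{O(1)}M^{O(1/d)}.$$
Lemma 8(2) gives $I+\Delta_I\le JR^CQ_{\mathcal G}$. Lemma 2 with $\Lambda=JR^C$ now yields a sheaf tree with approximation factor $R^{O(1)}M^{O(1/d)}$. ∎

## D Proof of Theorem 2

### D.1 The lower bound

We show that a good sheaf tree has edges of small total length, but also has many edges longer than any given scale.

Let $\mathcal F$ be a sheaf tree satisfying (1) for the cycle on $\mathbb Z_N$. Since $\kappa\ge1$, we may assume that $N$ is large. Extend scalars to $\mathbb C$. The increments $g_j=\theta_{j+1}-\theta_j$ range over the subspace $\mathcal H_0$ of mean-zero vectors in $\mathcal H=\ell^2(\mathbb Z_N;\mathbb C^d)$. Let $\mathbf E$ be the orthogonal projection onto $\mathcal H_0$.

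Using a shortest arc between its endpoints, write each of the $(N-1)d$ edge functionals as
$$(\mathbf Ag)_e=\sum_{k=0}^{\ell_e-1}p_e^\top g_{j_e+k},\qquad1\le\ell_e\le N/2.$$
This formula defines $\mathbf A$ on all of $\mathcal H$. Because the cost is exactly $(N-1)d$, the restriction of $\mathbf A$ to $\mathcal H_0$ is square. By (1), its singular values lie in $[1,\sqrt\kappa]$. Hence
$$\|\mathbf E\mathbf A^*z\|\ge\|z\|\quad\text{for all }z. \tag{10}$$

*The total length is small.* For $t\in\frac{2\pi}N\mathbb Z$ and a unit vector $\xi$, let $\phi_{t,\xi}(j)=N^{-1/2}e^{\mathrm itj}\xi$. For $\ell\le N/2$ we have $|\sum_{k<\ell}e^{2\pi\mathrm ik/N}|\ge2\ell/\pi$. Therefore
$$\|\mathbf A\phi_{0,\xi}\|^2\le\frac{\pi^2}4\|\mathbf A\phi_{2\pi/N,\xi}\|^2\le3\kappa.$$
Consequently $\|\mathbf A\|\le2\sqrt\kappa$. Summing over an orthonormal basis of vectors $\xi$ gives $\sum_e\ell_e^2\|p_e\|^2\le3\kappa Nd$. By (10), every row satisfies $\ell_e\|p_e\|^2\ge1$. Thus
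$$\sum_e\ell_e\le3\kappa Nd. \tag{11}$$

*Every scale needs long edges.* Fix an integer $s$ with $1\le s\le N/7$. Let $\mathbf A_s$ consist of the rows with $\ell_e\le s$. For real $t$, define on these rows
$$(\mathbf A_s(t)g)_e=\sum_{k<\ell_e}e^{\mathrm itk}p_e^\top g_{j_e+k}.$$
At a grid point $t\in\frac{2\pi}N\mathbb Z$ we have $\mathbf A_s(t)=V_t^*\mathbf A_sU_t$, where $U_t$ multiplies by $e^{\mathrm itj}$ and $V_t=\operatorname{diag}(e^{\mathrm itj_e})$. So $\|\mathbf A_s(t)\|\le2\sqrt\kappa$ at grid points.

Let $b=\sup_t\|\mathbf A_s(t)\|$. Bernstein's inequality for trigonometric polynomials, applied to each matrix coefficient $\langle z,\mathbf A_s(t)g\rangle$, shows that $\mathbf A_s(t)$ is $sb$-Lipschitz in $t$. Hence $b\le2\sqrt\kappa+\pi sb/N$, so $b\le4\sqrt\kappa$. It follows that
$$\|\mathbf A_s(t)-\mathbf A_s\|\le\tfrac12\qquad\text{for }|t|\le\frac1{8s\sqrt\kappa}. \tag{12}$$

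Take a grid point $t$ in this range. Decompose $\phi_{t,\xi}$ into its components in the range of $\mathbf A_s^*$ and in $\ker\mathbf A_s$, and apply $U_t^*$. This gives
$$\phi_{0,\xi}=\mathbf A_s(t)^*z+\rho,$$
where $\|\rho\|$ is the norm of the projection of $\phi_{t,\xi}$ onto $\ker\mathbf A_s$.

Now apply $\mathbf E$, which annihilates $\phi_{0,\xi}$. By (10) and (12), $\|z\|\le\|z\|/2+\|\rho\|$, so $\|z\|\le2\|\rho\|$. Therefore
$$1\le2\sqrt\kappa\,\|z\|+\|\rho\|\le5\sqrt\kappa\,\|\rho\|.$$

The range in (12) contains at least $N/(16\pi s\sqrt\kappa)$ grid points. As $t$ runs over them and $\xi$ runs over an orthonormal basis, the vectors $\phi_{t,\xi}$ are orthonormal. Their squared projections onto $\ker\mathbf A_s$ sum to at most its dimension. The rows of $\mathbf A$ are independent by (10), so
$$d+\#\{e:\ell_e>s\}=\dim\ker\mathbf A_s\ge\frac{Nd}{400\pi s\kappa^{3/2}}.$$
Sum over $1\le s\le N/7$ and use (11):
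$$4\kappa Nd\ge\frac{Nd\,\log(N/7)}{400\pi\kappa^{3/2}}.$$
Thus $\kappa^{5/2}\ge\log(N/7)/(1600\pi)$. ∎

### D.2 The upper bound

Let $N=2^J$. By taking direct sums, we may assume $d=2$ and write $\theta=(x,y)$. For a dyadic arc $A$, let $x(A)$ and $y(A)$ be the increments across it.

Label the whole cycle by $0$. If $A$ has label $b_A$, label its two halves $A_\pm$ by $b_A\pm1/J$. Then $|b_A|\le1$ for all $A$. Define
$$z_A=|A|^{-1/2}\big(x(A)+b_A\,y(A)\big).$$
This vanishes for the whole cycle. The other $2N-2$ dyadic arcs give edge functionals, and we put $Q_{\mathcal F}=\sum_Az_A^2$.

Cauchy–Schwarz on each level gives $Q_{\mathcal F}\le2JQ_{\mathcal C_N}(\theta)$. In the other direction,
$$\frac{z_{A_+}+z_{A_-}}{\sqrt2}-z_A=\frac{y(A_+)-y(A_-)}{J\,|A|^{1/2}}.$$
Up to the factor $1/J$, the right-hand sides are the orthonormal Haar coefficients of the increments of $y$, which have mean zero. Hence $Q_{\mathcal C_N}(y)\le CJ^2Q_{\mathcal F}$.

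The arcs of length one give $Q_{\mathcal C_N}(x)\le2Q_{\mathcal F}+2Q_{\mathcal C_N}(y)$. After rescaling, $\mathcal F$ is a sheaf tree with approximation factor $O(J^3)$. ∎
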